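\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LS}{\mathcal{L}^S}
\newcommand{\Rad}{\hat{\mathcal{R}}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Error Bounds for\\ Piecewise Smooth and Switching Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauer proved error bounds for piecewise smooth (PWS) and switching regression that grow as the square root of the number of modes. His proof decomposes covering numbers and relies on Dudley's chaining theorem and three metric entropy theorems. We give a short proof that uses none of these results. It rests on one consequence of Gaussian concentration: a class can be replaced, at small cost, by any subclass that is likely enough to contain the maximizer of its Gaussian process. One such replacement fixes the partition of a PWS model. Repeated replacements shrink the class to a small ball, and each ball is found by an extremal choice or by drawing its center at random. All of Lauer's rates follow, for general, kernel-based and linear components, and several are improved.
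\end{abstract}

\section{Introduction}

A regression model with $C$ modes can select its active mode in two ways. In piecewise smooth (PWS) regression, a classifier selects it from the input. In switching regression, no selection rule is assumed, and the model pays only for the error of its best mode. The main result of Lauer \cite{Lauer} is that, in both settings, the generalization error admits bounds that grow as $\sqrt C$. This holds for components with polynomial fat-shattering dimension, for kernel-based components and for linear ones.

The proof in \cite{Lauer} bounds the covering numbers of the model by products of those of its components. It then quotes the entropy theorems of Alon et al.\ \cite{Alon}, Mendelson and Vershynin \cite{MV} and Zhang \cite{Zhang}, and inserts them in Dudley's chaining theorem. Foster and Rakhlin \cite{FR} treat general $\ell_\infty$-Lipschitz losses along the same route, with the entropy theorem of Rudelson and Vershynin \cite{RV}. In both papers the quoted theorems carry most of the difficulty. More direct arguments are known for particular models: Lefakis et al.\ \cite{LZB} handle piecewise linear trees with the finite union inequality of \cite{MPR}, and Appert and Catoni \cite{AC} handle $k$-means by PAC-Bayesian chaining.

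Here, all the cases of \cite{Lauer} are derived from a single inequality (Lemma~\ref{lem:select}), and no entropy or chaining theorem is quoted. The simplification is that the class never has to be covered. At each scale, it suffices to find \emph{one} ball that is heavy for one probability measure, and the rest of the class is discarded. This is a form of chaining with a single branch. For general classes, the ball comes from a subset maximizing a ratio. That choice replaces the packings, separating trees and inductions behind \cite{MV,RV}. For kernel-based and linear classes, a random center suffices. Apart from the standard risk bound, the only results quoted are Gaussian concentration and, to count linear classifications, Sauer's lemma. Borrowed ideas are credited where they are used.

Table~\ref{tab:rates} compares the rates. The dependence on the other parameters is also recovered, up to factors that depend only on the exponent $\beta$ in \eqref{eq:fat}. We do not claim that every numerical constant is smaller than in \cite{Lauer}.

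\begin{table}[t]
\centering
\caption{Orders in $C$ and $n$, with linear classifiers for PWS classes. The factor $\lambda_C$ grows as $\log\log C$.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.45}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\hline
Case & Lauer \cite{Lauer} & Theorem~\ref{thm:main}\\
\hline
PWS, $1\le\beta<2$ & $\sqrt{C\log(n)/n}$ & same\\
PWS, $\beta=2$ & $\sqrt{C/n}\,\log^{3/2}n$ & same\\
PWS, $\beta>2$ & $\sqrt{C\log n}\,/n^{1/\beta}$ & $(C\log(n)/n)^{1/\beta}$\\
PWS, kernel & $\sqrt{C/n}\,\log^{3/2}n$ & $\sqrt{C\log(n)/n}$\\
PWS, linear & $\sqrt{C\log(n)/n}$ & same\\
Switching, $\beta=2$ & $\sqrt{C/n}\,\log^{2}n$ & $\lambda_C\sqrt{C/n}\,\log^{3/2}n$\\
Switching, $\beta>2$ & $\sqrt{C}\log (n)/n^{1/\beta}$ & $\lambda_C(C\log(n)/n)^{1/\beta}$\\
Switching, kernel & $\sqrt{C/n}\,\log^{3/2}n$ & $\sqrt{C\log(2C)/n}\,\log n$\\
Switching, linear & $\sqrt{C/n}$ & same\\
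\hline
\end{tabular}
\end{table}

\paragraph*{Paper organization}
The two settings are defined in Section~\ref{sec:framework}. Section~\ref{sec:bounds} states the theorem and proves it, first for PWS classes and then for switching regression. Section~\ref{sec:conclusions} concludes. The appendices contain the quoted results, a contraction lemma and the detailed comparison with \cite{Lauer}.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for Euclidean and Hilbert norms. A matrix $a\in\R^{n\times C}$ has rows $a_i$ and norm
$$
\|a\|=\Big(\frac1n\sum_{i=1}^n\max_{k\in[C]}a_{ik}^2\Big)^{1/2}.
$$
Vectors of $\R^n$ are treated as one-column matrices. Unless stated otherwise, diameters and balls refer to $\|\cdot\|$, and balls are closed with arbitrary centers.

\section{Theoretical framework}
\label{sec:framework}

We follow the framework of \cite{Lauer}. The data are $n$ independent copies of a pair $(X,Y)\in\X\times[-\frac12,\frac12]$, and $p\ge1$ is fixed. The clipped value $\bar t$ is the point of $[-\frac12,\frac12]$ nearest to $t$. Functions and classes are clipped pointwise. The components of a model belong to classes $\F_1,\dots,\F_C$ of real functions on $\X$.

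\begin{definition}[Fat-shattering dimension]
A class $\epsilon$-shatters the points $x_1,\dots,x_m$ if there are witnesses $b_1,\dots,b_m\in\R$ such that, for every $s\in\{\pm1\}^m$, some $f$ in the class satisfies $s_i(f(x_i)-b_i)\ge\epsilon$ for all $i$. We denote by $d_\F(\epsilon)$ the largest size of a set that is $\epsilon$-shattered by one of the classes $\bar\F_k$.
\end{definition}

We consider three kinds of components. \emph{General} classes satisfy
\begin{equation}\label{eq:fat}
d_\F(\epsilon)\le\alpha\epsilon^{-\beta}\quad\text{for all }\epsilon>0,
\end{equation}
where either $\alpha,\beta>0$, or $\beta=0$ and $\alpha\ge1$. \emph{Kernel} classes are
$$
\F_k=\{x\mapsto\inner{w}{\psi(x)}:\ |w|\le R_w\},
$$
where $\psi$ maps $\X$ into a Hilbert space and $|\psi(x)|\le R_x$. We set $R=R_xR_w$. \emph{Linear} classes are kernel classes with $\psi(x)=x\in\R^d$.

\subsection{PWS regression}

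\begin{definition}[PWS class]
For a classifier $g:\X\to[C]$, let
$$
\F_g=\{x\mapsto f_{g(x)}(x):\ f_k\in\F_k\text{ for all }k\}.
$$
For a set $\G$ of classifiers, let $\F_\G=\bigcup_{g\in\G}\F_g$.
\end{definition}

The risk is $L_p(f)=\E|Y-f(X)|^p$, and $\hat L_{p,n}(f)$ is the corresponding sample average. The growth function $\Pi_\G(n)$ is the largest number of labelings that $\G$ induces on $n$ points. A linear classifier on $\R^d$ returns the least $k$ maximizing $\inner{v_k}{x}$, for some $v_1,\dots,v_C\in\R^d$.

\subsection{Switching regression}

\begin{definition}[Switching loss class]
$\LS$ is the class of functions
$$
(x,y)\mapsto\min_{k\in[C]}|y-\bar f_k(x)|^p,\qquad f_k\in\F_k .
$$
\end{definition}

The risk $L_p^S(\bar f)$ and the empirical risk $\hat L^S_{p,n}(\bar f)$ are the expectation and the sample average of this function.

\section{Error bounds}
\label{sec:bounds}

Fix a sample $(x_i,y_i)_{i\in[n]}$ and identify a real function with its vector of $n$ sample values.

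\begin{definition}[Complexities]
Let $\sigma$ be uniform on $\{\pm1\}^n$ and $\xi$ standard Gaussian in $\R^n$. For a bounded set $T\subset\R^n$,
$$
\Rad(T)=\frac1n\E\sup_{t\in T}\inner{\sigma}{t},\quad
\Gamma(T)=\frac{\sqrt{\pi/2}}{n}\,\E\sup_{t\in T}\inner{\xi}{t}.
$$
For a function class, $\mathcal R_n$ is the expectation of $\Rad$ over the sample.
\end{definition}

Writing $\xi_i=\sigma_i|\xi_i|$ and applying Jensen's inequality gives $\Rad\le\Gamma$. By monotone convergence along a countable dense subset, $\Gamma(T)$ is the supremum of $\Gamma$ over the finite subsets of $T$.

\begin{theorem}[Theorem 3.1 in \cite{Mohri}]
Let $\mathcal L$ be a class of $[0,1]$-valued functions and $\delta\in(0,1)$. With probability at least $1-\delta$, the expectation of every function in $\mathcal L$ exceeds its sample average by at most $2\mathcal R_n(\mathcal L)+\sqrt{\log(1/\delta)/(2n)}$.
\end{theorem}

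Hence each of the following holds uniformly in $f$ with probability at least $1-\delta$, the first one after contraction (Lemma~\ref{lem:contraction} with one column):
\begin{align*}
L_p(\bar f)&\le\hat L_{p,n}(\bar f)+2p\,\mathcal R_n(\bar\F_\G)+\sqrt{\log(1/\delta)/(2n)},\\
L^S_p(\bar f)&\le\hat L^S_{p,n}(\bar f)+2\,\mathcal R_n(\LS)+\sqrt{\log(1/\delta)/(2n)}.
\end{align*}
The main theorem bounds the two complexities on every sample. We assume $n>C$, since trivial bounds suffice otherwise (Appendix~\ref{app:comparison}). Set
$$
m_C=\lceil\log_2\log_2(2C)\rceil,\qquad\lambda_C=3m_C+9,
$$
and, for general classes,
$$
u=\frac{\alpha C\log n}{n},\qquad
\eta=\begin{cases}\sqrt u&\text{if }\beta<2,\\ \sqrt u\,\log n&\text{if }\beta=2,\\ u^{1/\beta}&\text{if }\beta>2.\end{cases}
$$

\begin{theorem}\label{thm:main}
There are constants $c_\beta$, depending only on $\beta$, such that the following hold.

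(i) For PWS classes,
$$
\Rad(\bar\F_\G)\le\sqrt{\frac{\pi\log\Pi_\G(n)}{n}}+
\begin{cases}
c_\beta\,\eta&\text{(general)},\\
R\sqrt{\frac{\pi C}{2n}}&\text{(kernel)},\\
c_0\sqrt{\frac{Cd\log n}{n}}&\text{(linear)},
\end{cases}
$$
and $\log\Pi_\G(n)\le3Cd\log n$ for linear classifiers.

(ii) For switching regression, $\Rad(\LS)\le p\sum_k\Rad(\F_k)$ and
$$
\Rad(\LS)\le
\begin{cases}
c_\beta\,p\,\lambda_C\,\eta&\text{(general)},\\
9pR\log_2(4n)\sqrt{C\log(2C)/n}&\text{(kernel)},\\
11pR\sqrt{Cd/n}&\text{(linear)}.
\end{cases}
$$
\end{theorem}

The proof is built on the next lemma. It is a variant of the finite union inequality of \cite{MPR}, in which the number of pieces is replaced by the law of the maximizer. The use of that law goes back to Fernique's work on Gaussian processes, and the use of concentration at each scale to Talagrand (see \cite{Talagrand}).

\begin{lemma}\label{lem:select}
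Let $V$ be a nonempty finite set and let $\Phi:V\to\R^n$ have an image of diameter at most $\Delta>0$. There is a probability $\mu$ on $V$ such that every $U\subseteq V$ with $\mu(U)\ge e^{-H}$ satisfies
$$
\Gamma(\Phi(V))\le\Gamma(\Phi(U))+\Delta\sqrt{\pi H/n}.
$$
\end{lemma}
\begin{proof}
Let $\mu$ be the law of the maximizer of $\inner{\xi}{\Phi(a)}$ over $V$, with ties broken by a fixed order. Set
$$
Q(\xi)=\max_{a\in V}\inner{\xi}{\Phi(a)}-\max_{b\in U}\inner{\xi}{\Phi(b)}\ge0 .
$$
If $a\in V$ is optimal for $\xi$ and $b\in U$ is optimal for $\xi'$, then $Q(\xi)-Q(\xi')\le\inner{\xi-\xi'}{\Phi(a)-\Phi(b)}$. So $Q$ is $\Delta\sqrt n$-Lipschitz for the Euclidean norm. Gaussian concentration (Lemma~\ref{lem:gauss}) gives
$$
e^{-H}\le\mu(U)\le\Prob(Q=0)\le\exp\Big(-\frac{(\E Q)^2}{2n\Delta^2}\Big).
$$
Thus $\E Q\le\Delta\sqrt{2nH}$, which is the claim.
\end{proof}

\subsection{Error bounds for PWS classes}

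\subsubsection{Fixing the partition}

One application of Lemma~\ref{lem:select} removes the classifier. For regression trees, this reduction appears in \cite{LZB}.

\begin{proposition}\label{prop:partition}
$$
\Gamma(\bar\F_\G)\le\max_{g\in\G}\Gamma(\bar\F_g)+\sqrt{\pi\log\Pi_\G(n)/n}.
$$
\end{proposition}
\begin{proof}
A finite subset of $\bar\F_\G$ has diameter at most $1$. On the sample, there are at most $\Pi_\G(n)$ distinct sets $\bar\F_g$, so one of them has $\mu$-mass at least $1/\Pi_\G(n)$. Apply Lemma~\ref{lem:select}.
\end{proof}

\subsubsection{Heavy balls}

We now work with $C$ columns, so that the results serve both settings. Let
$$
\Phi(a)=(\phi_i(a_i))_{i\in[n]},\qquad a\in\R^{n\times C},
$$
where each $\phi_i:\R^C\to\R$ is $p$-Lipschitz for the maximum norm. Then $\|\Phi(a)-\Phi(b)\|\le p\|a-b\|$.

\begin{definition}[Heavy balls]
A set $A\subset\R^{n\times C}$ has $(r,H)$-heavy balls if every finitely supported probability on $A$ gives mass at least $e^{-H}$ to some ball of radius $r$.
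\end{definition}

This is the dual form of a fractional cover. Such covers are used in \cite{AHMW}, where they are rounded to ordinary covers. No rounding is needed here.

\begin{lemma}\label{lem:halving}
If $A$ lies in a ball of radius $\rho$ and has $(\rho2^{-j},H_j)$-heavy balls for $1\le j\le N$, where $N\ge0$, then
$$
\Gamma(\Phi(A))\le\sqrt\pi\,p\rho\Big(2^{-N}+4\sum_{j=1}^N2^{-j}\sqrt{H_j/n}\Big).
$$
\end{lemma}
\begin{proof}
Start from a finite set $V_0\subseteq A$. Suppose that $V_{j-1}$ lies in a ball of radius $\rho2^{1-j}$. Take the probability that Lemma~\ref{lem:select} gives on $V_{j-1}$, with $\Delta=4p\rho2^{-j}$, and let $V_j$ be the part of $V_{j-1}$ in a heavy ball of radius $\rho2^{-j}$. Passing to $V_j$ costs at most the $j$th term of the bound. Finally, if $z$ is the center of the last ball, subtracting $\Phi(z)$ and applying the Cauchy--Schwarz inequality gives $\Gamma(\Phi(V_N))\le\sqrt{\pi/2}\,p\rho2^{-N}$.
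\end{proof}

For general classes, we take
\begin{equation}\label{eq:A}
A=\{(\bar f_k(x_i))_{i,k}:\ f_k\in\F_k\text{ for all }k\}.
\end{equation}
The next lemma is a counterpart of \cite[Theorem 3.1]{RV}. The counting inequality \eqref{eq:split} comes from \cite{Pajor,Alon,MV}, and the passage from \eqref{eq:sqrt} to doubly exponential tails comes from \cite[Lemma 3.3]{RV}. We prove both, and join them by an extremal choice.

\begin{lemma}\label{lem:heavy}
Suppose that each entry of the matrices in \eqref{eq:A} stays in an interval of length $2\rho$. Then, for every $\epsilon>0$, $A$ has $(\lambda_C\epsilon,H)$-heavy balls with
$$
H=\log2+2C\,d_\F(\epsilon)\log(1+n\rho/\epsilon).
$$
\end{lemma}
\begin{proof}
\emph{Counting.} A \emph{cut} is a triple $(i,k,t)$ with $t\in2\epsilon\mathbb Z$. Its two sides are $\{a:a_{ik}\le t\}$ and $\{a:a_{ik}\ge t+2\epsilon\}$. A set $V\subseteq A$ \emph{shatters} a set of cuts if, for every choice of one side of each cut, some element of $V$ lies in all the chosen sides. Let $s(V)$ be the number of sets of cuts that $V$ shatters. The empty set of cuts is counted exactly when $V\neq\emptyset$.

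In a shattered set, the cuts of column $k$ involve distinct points $x_i$, and $\bar\F_k$ $\epsilon$-shatters these points with witnesses $t+\epsilon$. There are thus at most $d_\F(\epsilon)$ of them. Each column has at most $n\rho/\epsilon$ cuts whose two sides meet $A$, so
$$
s(A)\le(1+n\rho/\epsilon)^{Cd_\F(\epsilon)}.
$$
If $V_-$ and $V_+$ are the parts of $V$ on the two sides of a cut $c$, then
\begin{equation}\label{eq:split}
s(V_-)+s(V_+)\le s(V).
\end{equation}
Indeed, a set $S$ shattered by either part is shattered by $V$ and does not contain $c$. If both parts shatter $S$, then $V$ also shatters $S\cup\{c\}$.

\emph{Extremal choice.} Given a finitely supported probability $\mu$ on $A$, choose a nonempty subset $V$ of its support that maximizes
$$
\sqrt{\mu(V)}\,/\,s(V),
$$
and let $\nu=\mu(\cdot\mid V)$. Comparison with the whole support gives $\mu(V)\ge s(A)^{-2}$. Comparison with $V_\pm$ gives $\sqrt{\nu(V_\pm)}\le s(V_\pm)/s(V)$. By \eqref{eq:split}, every cut therefore satisfies
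\begin{equation}\label{eq:sqrt}
\sqrt{\nu(V_-)}+\sqrt{\nu(V_+)}\le1 .
\end{equation}

\emph{Tails.} Since $\sqrt x\ge x$ on $[0,1]$, \eqref{eq:sqrt} implies
$$
\nu(a_{ik}\ge t+2\epsilon)\le\nu(a_{ik}>t)^2
$$
for $t\in2\epsilon\mathbb Z$, and likewise for lower tails. Let $z_{ik}$ be the midpoint of a grid interval $[t,t+2\epsilon]$ containing a $\nu$-median of $a_{ik}$. Repeated squaring of $1/2$ gives, for every integer $m\ge0$,
$$
\nu\big(|a_{ik}-z_{ik}|>(2m+1)\epsilon\big)\le2\cdot2^{-2^m}.
$$
Let $M_i=\max_k|a_{ik}-z_{ik}|/\epsilon$. Since $2C\le2^{2^{m_C}}$, a union bound gives
$$
\nu(M_i>2m_C+2j+1)\le2^{-j},\qquad j=0,1,\dots
$$
So $M_i$ is stochastically dominated by $2m_C+2J+1$, where $\Prob(J=j)=2^{-j}$ for $j\ge1$. As $\E(2J+1)^2=33<6^2$, we obtain $\E_\nu\|a-z\|^2\le(2m_C+6)^2\epsilon^2$. By Markov's inequality, the ball of radius $\lambda_C\epsilon$ around $z$ has $\nu$-mass at least $5/9$. Its $\mu$-mass is thus at least $s(A)^{-2}/2\ge e^{-H}$.
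\end{proof}

It remains to sum over the scales. We write $\lesssim$ for an inequality up to a factor depending only on $\beta$.

\begin{proposition}\label{prop:general}
Under \eqref{eq:fat}, the set \eqref{eq:A} satisfies $\Gamma(\Phi(A))\lesssim p\lambda_C\eta$.
\end{proposition}
\begin{proof}
Write $\lambda=\lambda_C$. Let $\rho=\min\{\frac12,\alpha^{1/\beta}\}$, or $\rho=\frac12$ if $\beta=0$, and let $D=\alpha\rho^{-\beta}\ge1$. For $\epsilon>\rho$ no single point is $\epsilon$-shattered. So each entry stays in an interval of length $2\rho$, and $A$ lies in a ball of radius $\rho$. Lemma~\ref{lem:heavy} with $\epsilon=\rho/(\lambda2^j)$ allows $H_j=3CD(\lambda2^j)^\beta\log(\lambda2^jn)$. Lemma~\ref{lem:halving} then bounds $\Gamma(\Phi(A))/(p\rho)$ by
$$
2^{1-N}+13\sqrt{\frac{CD\lambda^\beta\log(\lambda2^Nn)}{n}}\ \sum_{j=1}^N2^{j(\beta/2-1)}.
$$
We will take $2^N\le2n$. Since $\lambda\le9C<9n$, the logarithm is then $\lesssim\log n$. Set $B=CD\lambda^\beta\log(n)/n$.

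If $\beta\le2$, take $N=\lceil\log_2n\rceil$. The first term is $\lesssim\sqrt B$. The sum is $\lesssim1$ for $\beta<2$ and equals $N$ for $\beta=2$. We conclude with $\rho\sqrt B\le\lambda\sqrt u$.

If $\beta>2$, then $B\ge1/n$. Take the least $N\ge0$ with $2^N\ge B^{-1/\beta}$. Both terms are $\lesssim B^{1/\beta}$, and $\rho B^{1/\beta}=\lambda u^{1/\beta}$.
\end{proof}

\subsubsection{Applications}

We now prove Theorem~\ref{thm:main}(i). The labeling produced by a linear classifier is determined by the $n\binom C2$ tests $\inner{v_k-v_l}{x_i}\ge0$, $k<l$, which are linear in $(v_k)_k\in\R^{Cd}$. Lemma~\ref{lem:sauer} gives $\Pi_\G(n)\le(1+n\binom C2)^{Cd}\le n^{3Cd}$. By Proposition~\ref{prop:partition}, it remains to bound $\Gamma(\bar\F_g)$ for a fixed $g$.

\paragraph{General PWS classes}
A set that is $\epsilon$-shattered by $\bar\F_g$ has at most $d_\F(\epsilon)$ points in each region $g^{-1}(k)$. So the single class $\bar\F_g$ satisfies \eqref{eq:fat} with $C\alpha$ in place of $\alpha$. Proposition~\ref{prop:general}, with one column and $\Phi$ the identity, gives $\Gamma(\bar\F_g)\lesssim\eta$.

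\paragraph{Kernel-based PWS classes}
Clipping does not increase $\Gamma$ (Appendix~\ref{app:contraction}). If $g$ assigns $n_k$ points to mode $k$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Gamma(\bar\F_g)&\le\frac{\sqrt{\pi/2}\,R_w}{n}\sum_{k=1}^C\E\Big|\sum_{i:g(x_i)=k}\xi_i\psi(x_i)\Big|\\
&\le\frac{\sqrt{\pi/2}\,R}{n}\sum_{k=1}^C\sqrt{n_k}\le R\sqrt{\frac{\pi C}{2n}}.
\end{align*}

\paragraph{Piecewise affine classes}
A set shattered by clipped linear functions is shattered by the unclipped ones, with the same witnesses. Any $d+1$ points satisfy a nontrivial relation $\sum_i\gamma_ix_i=0$. The sum $\sum_i\gamma_i(f(x_i)-b_i)$ is then the same for all linear $f$, whereas shattering would give it both signs. Hence $d_\F(\epsilon)\le d$, and the general case applies with $\alpha=d$ and $\beta=0$.

\subsection{Error bounds for switching regression}

For Theorem~\ref{thm:main}(ii), take
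$$
\phi_i(v)=\min_{k\in[C]}|y_i-\bar v_k|^p,\qquad v\in\R^C.
$$
This function is $p$-Lipschitz for the maximum norm, because $|y_i-\bar v_k|\le1$. On the sample, $\LS=\Phi(A)$, whether $A$ is formed from the clipped or the unclipped components.

\subsubsection{Decomposition of the Rademacher complexity}

Apply Lemma~\ref{lem:contraction}. Since the columns of $A$ vary independently, its right-hand side splits over $k$, and
$$
\Rad(\LS)\le p\sum_{k}\Rad(\bar\F_k)\le p\sum_{k}\Rad(\F_k).
$$
For kernel classes, this is at most $pCR/\sqrt n$ by the Cauchy--Schwarz inequality.

\subsubsection{Square-root bounds from heavy balls}

The bound for general classes is Proposition~\ref{prop:general}.

For the other two cases, rescale so that $|\psi(x_i)|\le1$ and $|w_k|\le R$. In the kernel case, also project the $w_k$ onto the span of the $\psi(x_i)$, so that the dimension is finite. For $W=(w_k)_k$, let $a(W)=(\inner{w_k}{\psi(x_i)})_{i,k}$. This map is linear and $\|a(W)\|\le\max_k|w_k|$. So the set
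$$
A=\{a(W):\ \max\nolimits_k|w_k|\le R\}
$$
lies in a ball of radius $R$. Suppose that a random tuple $Z$ satisfies
\begin{equation}\label{eq:center}
\Prob\big(\|a(Z-W)\|\le r\big)\ge e^{-H}
\end{equation}
for every such $W$. Then, under any probability on $A$, the ball of radius $r$ around $a(Z)$ has expected mass at least $e^{-H}$. Hence $A$ has $(r,H)$-heavy balls.

\paragraph{Switching kernel regression}
We use the Gaussian shift from Talagrand's proof of the dual Sudakov inequality \cite[Section 3.3]{LT}. Let $r\le R$, and let $Z$ have independent centered Gaussian coordinates of variance $\tau^2=r^2/(8\log(2C))$. Each entry of $a(Z)$ has variance at most $\tau^2$, so $\E\exp(a(Z)_{ik}^2/(4\tau^2))\le\sqrt2$. By Jensen's inequality,
$$
\E\max_ka(Z)_{ik}^2\le4\tau^2\log(\sqrt2\,C)\le r^2/2.
$$
The symmetric set $K=\{z:\|a(z)\|\le r\}$ thus contains $Z$ with probability at least $1/2$. A change of variable and symmetry give
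\begin{align*}
\Prob(Z-W\in K)&=e^{-|W|^2/(2\tau^2)}\,\E\Big[\mathbf 1_K(Z)\cosh\frac{\inner WZ}{\tau^2}\Big]\\
&\ge\tfrac12e^{-CR^2/(2\tau^2)}.
\end{align*}
So \eqref{eq:center} holds with $H=5C(R/r)^2\log(2C)$. Lemma~\ref{lem:halving} with $N=\lceil\log_2\sqrt n\rceil\le\frac12\log_2(4n)$ yields
\begin{align*}
\Rad(\LS)&\le pR\sqrt{\pi/n}\,\big(1+4N\sqrt{5C\log(2C)}\big)\\
&\le9pR\log_2(4n)\sqrt{C\log(2C)/n}.
\end{align*}
A rate of this form was obtained for $k$-means in \cite{AC}.

\paragraph{Switching linear regression}
Let $Z_1,\dots,Z_C$ be independent and uniform in the centered Euclidean ball of radius $R+r$ in $\R^d$. Each $Z_k$ falls within distance $r$ of $w_k$ with probability $(r/(R+r))^d$. So \eqref{eq:center} holds with $H=Cd\log(1+R/r)$, and we may take $H_j=jCd\log3$. Letting $N\to\infty$ in Lemma~\ref{lem:halving} and using $\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$, we obtain
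$$
\Rad(\LS)\le4\sqrt{2\pi\log3}\;pR\sqrt{Cd/n}\le11pR\sqrt{Cd/n}.
$$
This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusions}

The square-root dependence on the number of modes follows from one inequality. Passing to a subclass that contains the Gaussian maximizer with probability $e^{-H}$ costs $\sqrt{\pi H/n}$ times the diameter, and suitable subclasses exist with $H$ linear in $C$ up to logarithmic factors. Two questions are left open here.

\emph{Logarithmic factors.} We have not determined which logarithms in Theorem~\ref{thm:main} are necessary. In particular, $\lambda_C$ comes from a union bound over the modes and may be an artifact.

\emph{Unbounded outputs.} Lemma~\ref{lem:select} involves only a Euclidean diameter on the sample. It may therefore be useful under moment assumptions, where clipping is not available.

\appendices

\section{Technical results from the literature}

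\begin{lemma}[Theorem 5.6 in \cite{BLM}]\label{lem:gauss}
If $Q:\R^n\to\R$ is $\ell$-Lipschitz for the Euclidean norm and $\xi$ is standard Gaussian, then, for all $t\ge0$,
$$
\Prob\big(Q(\xi)\le\E Q(\xi)-t\big)\le e^{-t^2/(2\ell^2)}.
$$
\end{lemma}

\begin{lemma}[Sauer's lemma for halfspaces, see \cite{Mohri}]\label{lem:sauer}
Given $z_1,\dots,z_m\in\R^q$, the vector $(\mathbf 1_{\inner{v}{z_j}\ge0})_{j\in[m]}$ takes at most $(1+m)^q$ values as $v$ ranges over $\R^q$.
\end{lemma}

\section{Contraction}
\label{app:contraction}

The following lemma replaces both the contraction principle and the lemma on pointwise maxima quoted in \cite{Lauer}. Its proof is the coordinatewise argument of \cite{MZ,Maurer}.

\begin{lemma}\label{lem:contraction}
Let $A\subset\R^{n\times C}$ be bounded and let $\phi_i$ be $p_i$-Lipschitz for the maximum norm. For independent uniform signs $\sigma_i$ and $\sigma_{ik}$,
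$$
\E\sup_{a\in A}\sum_i\sigma_i\phi_i(a_i)\le\E\sup_{a\in A}\sum_{i,k}p_i\sigma_{ik}a_{ik}.
$$
\end{lemma}
\begin{proof}
Replace the rows one at a time. Condition on the signs of the rows other than $i$, and let $h(a)$ be their contribution. Then
\begin{align*}
&\E\sup_a\,[h(a)+\sigma_i\phi_i(a_i)]\\
&\quad=\tfrac12\sup_{a,b}\,[h(a)+h(b)+\phi_i(a_i)-\phi_i(b_i)]\\
&\quad\le\max_k\tfrac12\sup_{a,b}\,[h(a)+h(b)+p_i|a_{ik}-b_{ik}|]\\
&\quad=\max_k\E\sup_a\,[h(a)+p_i\sigma_{ik}a_{ik}],
\end{align*}
where the absolute value is removed by symmetry in $a$ and $b$. By Jensen's inequality, the last expression is at most $\E\sup_a[h(a)+p_i\sum_k\sigma_{ik}a_{ik}]$.
\end{proof}

With one column and $\phi_i(v)=\bar v$, this shows that clipping does not increase $\Rad$. For $\Gamma$, condition on the $|\xi_i|$ and take $\phi_i(v)=|\xi_i|\bar v$.

\section{Comparison with the original bounds}
\label{app:comparison}

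This appendix is not used in the proof. Let $S$ equal $1$, $\log n$ or $n^{1/2-1/\beta}$ according as $\beta<2$, $\beta=2$ or $\beta>2$. Up to factors depending only on $\beta$, the bounds of \cite{Lauer} for general classes are
\begin{align*}
&n^{-1/\beta}+S\sqrt{C(d+\alpha)\log(n)/n}&&\text{(PWS, $\beta\ge1$)},\\
&n^{-1/\beta}+S\log(pn)\sqrt{\alpha p^\beta C/n}&&\text{(switching, $\beta\ge2$)}.
\end{align*}
Both follow from Theorem~\ref{thm:main}, because $\lambda_C^\beta\lesssim\log n$ and $x^{1/\beta}\le1+\sqrt x$ for $\beta\ge2$. The kernel-based PWS bound of \cite{Lauer} is the case $\beta=2$, $\alpha=R^2$.

The piecewise affine and switching kernel bounds of \cite{Lauer} contain the square roots of $\log(6(2+R_w)R_xn^{3/2})$ and $\log(30pRn^{3/2})$, where ours have those of $\log n$ and $\log(2C)$. The former logarithms exceed $\log(2n)$ unless $R$, respectively $pR$, is below $n^{-1/2}$. In that case the trivial bound $R$, respectively $pR$, is below the additive term $n^{-1/2}$ in \cite{Lauer}.

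For switching linear regression, \cite{Lauer} has $12\sqrt{\log(1+2/R_w)}$ in place of our $11$, which is larger when $R_w\le1$. That factor cannot be valid for all $R_w$. Replacing $(R_x,R_w)$ by $(R_x/t,tR_w)$ and rescaling the inputs leaves the losses unchanged, while the factor tends to $0$ as $t\to\infty$.

Finally, if $C\ge n$, the bounds above follow up to constants from the trivial ones. These are $1/2$ for PWS classes, and $p\alpha^{1/\beta}$ or $pR$ for switching regression.

\end{document}
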